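# Federated Learning with Local Differential Privacy: A Fourfold Noise Reduction and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated learning model of Kim, Günlü, and Schaefer, each user clips its minibatch gradient to norm $C$ and adds Gaussian noise calibrated to the sensitivity $2C$. We determine how much of this noise is needed when the sampling probability is small and training lasts many epochs. If a user multiplies all of its gradients by one secret random number close to 1, the factor 4 in the noise variance drops to $(1+1/\sqrt d)^2$ in dimension $d$. We prove that no mechanism has a smaller constant, both for every $d$ in the limit of strong privacy and for fixed $(\epsilon,\delta)$ as $d$ grows. In the same limits, data-independent additive noise cannot go below 4, even if it is non-Gaussian or correlated across rounds. The worst-case utility for heterogeneous users can likewise be quadrupled and no more. A non-asymptotic bound halves the variance at the parameters of the original study.

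## 1. Introduction

Local differential privacy (LDP) protects the records of a user in federated learning (FL) from the server. Kim, Günlü, and Schaefer [1] bound the noise, utility, and transmission rate of federated stochastic gradient descent (FedSGD) under LDP, using the accounting methods of [2, 3]. Their users clip the gradient of a whole minibatch. One added record can reverse this gradient, so the sensitivity is $2C$ and the noise variance carries a factor 4. The same factor is the known price of microbatch clipping [4]. Accounting for Gaussian noise has since become essentially exact [5–7], which leaves only a change of mechanism. Non-Gaussian noise is designed in [8] and correlated noise in [9], while Wei, Bienstock, and Polychroniadou [10] show that Gaussian noise is asymptotically the best additive noise in high dimension. Optimal input-dependent randomizers are known for a single release under pure LDP [11]. To our knowledge, the optimal constant for subsampled, repeatedly released minibatch gradients was not known.

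We give a mechanism that removes the factor 4 in high dimension, treats the clipped gradient as a black box, and needs no extra message. We also prove a matching converse for all mechanisms, including those that are biased, keep state, or read the whole dataset. Both results carry over to the utility.

The closest earlier ideas concern linear queries under addition or removal of a record. Kulesza, Suresh, and Wang [12] and Lebeda [13] reduce the noise by treating the unknown dataset size as an extra coordinate, and a constant of the form $\sqrt d+1$ appears in [13]. Our secret number plays the role of their noisy size, although a clipped minibatch gradient is not a sum over records. The converse reduces general mechanisms to additive noise by averaging over translations, a classical device used for privacy in [14].

## 2. System Model

### 2.1. Federated SGD (FedSGD)

There are $K$ users, and user $k$ holds a finite multiset $\mathcal D_k$ of records. In round $t=1,\dots,T$, the server announces $\mathbf w^{(t)}\in\mathbb R^d$. User $k$ includes each record $x$ in its batch independently with probability $q_k$. It averages $\nabla_{\mathbf w}\ell(\mathbf w^{(t)},x)$ over the batch to obtain $\mathbf g_k^{(t)}$, which is zero for an empty batch, and computes

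$$\bar{\mathbf g}_k^{(t)}=\mathbf g_k^{(t)}\big/\max\{1,\|\mathbf g_k^{(t)}\|/C\}.$$

It then sends a randomized version $\tilde{\mathbf g}_k^{(t)}$. The batches and their sizes stay secret.

Our privacy guarantees hold for every loss and every server. For the utility, we use public weights $p_k>0$ that sum to 1 and the update

$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\frac1{\lambda t}\Big(\lambda\mathbf w^{(t)}+\sum_kp_k\tilde{\mathbf g}_k^{(t)}\Big).\tag{1}$$

Clipping can bias SGD [15], so, unlike [1], we measure the utility on the objective that the clipped gradients define. We assume that the mean of $\bar{\mathbf g}_k$ at $\mathbf w$ is $\nabla f_k(\mathbf w)$ for a convex $f_k$. This holds for linear losses. It also holds for convex losses with gradient norms at most $C$, where $f_k$ is the empirical loss times the probability of a nonempty batch. Let

$$\mathcal L(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\sum_kp_kf_k(\mathbf w)$$

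be $\mu$-smooth with minimizer $\mathbf w^*$. The utility is $\mathcal U(T)=1/(\mathbb E\mathcal L(\mathbf w^{(T+1)})-\mathcal L(\mathbf w^*))$.

### 2.2. Local differential privacy (LDP)

We drop the index $k$ when discussing one user. A *mechanism* is any randomized rule that produces $\tilde{\mathbf g}^{(t)}\in\mathbb R^d$ from everything the user knows in round $t$. Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(\mathcal S)\le e^\epsilon Q(\mathcal S)+\delta$ and $Q(\mathcal S)\le e^\epsilon P(\mathcal S)+\delta$ for all events $\mathcal S$. A mechanism is *$(\epsilon,\delta)$-LDP* if, for every loss and every adaptive server, the server's views under neighboring datasets are $(\epsilon,\delta)$-close. As in the appendix of [1], neighbors differ by the addition of one record.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

$$\delta_\epsilon(\nu)=\Phi(\nu/2-\epsilon/\nu)-e^\epsilon\Phi(-\nu/2-\epsilon/\nu).$$

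This is the least $\delta$ for which $\mathcal N(0,1)$ and $\mathcal N(\nu,1)$ are $(\epsilon,\delta)$-close. We use two facts from [5].

- **(G1)** Consider an adaptive sequence of Gaussian releases whose means under two hypotheses differ by at most $\nu_i$ noise standard deviations. The two laws are $(\epsilon,\delta_\epsilon(\nu))$-close for all $\epsilon\ge0$, where $\nu^2=\sum_i\nu_i^2$.
- **(G2)** Two laws that are $(\epsilon,\delta_\epsilon(\nu))$-close for all $\epsilon\ge0$ are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\nu,1)$. Their $\chi^2$-divergence is therefore at most $e^{\nu^2}-1$.

The update (1) depends only on running sums of the messages. We therefore compare mechanisms by their *effective noise variance*

$$\bar\sigma^2=\sup\frac1{dC^2T}\,\mathbb E\Big\|\sum_{t=1}^T\big(\tilde{\mathbf g}^{(t)}-\bar{\mathbf g}^{(t)}\big)\Big\|^2,$$

where the supremum is over losses, datasets, and fixed sequences of weights. This measure charges for errors that persist and gives credit for errors that cancel. The Gaussian mechanism of [1] adds $\mathcal N(\mathbf 0,C^2\sigma^2\mathbf I_d)$ in each round and has $\bar\sigma^2=\sigma^2$.

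## 3. Optimal Trade-offs between Privacy, Noise, and Utility

We first describe the mechanism and state matching bounds. We then evaluate them at parameters taken from [1].

### 3.1. Theoretical Analysis

The *secret-gain mechanism* has parameters $\sigma,\tau,h>0$. Before training, the user privately draws $\zeta\sim\mathcal N(0,\tau^2)$ and sets

$$\gamma=c\exp\big(\max\{-h,\min\{h,\zeta\}\}\big),$$

where $c$ is chosen so that $\mathbb E\gamma=1$. Jensen's inequality gives $c\le1$. The user keeps this $\gamma$ for all rounds and sends

$$\tilde{\mathbf g}^{(t)}=\gamma\,\bar{\mathbf g}^{(t)}+\mathcal N(\mathbf 0,C^2\sigma^2\mathbf I_d).\tag{2}$$

To cover small $\sigma$, we also allow blocks of $L$ rounds, the last of which may be shorter. At the end of a block, the user sends $\gamma$ times the sum of the block's clipped gradients plus $\mathcal N(\mathbf 0,LC^2\sigma^2\mathbf I_d)$. It sends zero in the other rounds. The case $L=1$ is (2).

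Limits and $o(1)$ terms refer to

$$q\to0,\qquad qT\to\infty,\qquad d\text{ and the privacy parameters fixed}.$$

Here $qT$ is the number of epochs. The symbol $r_d$ denotes a quantity that depends only on $d$ and the privacy parameters and vanishes as $d\to\infty$. The proofs are in Appendices A–C.

**Theorem 1 (Achievability).**

*(i) Fix $\nu>0$ and take $L\le1/q$ with $Lq^2T\to\infty$. Set*

$$\sigma^2=\Big(1+\frac1{\sqrt d}\Big)\frac{q^2T}{\nu^2},\qquad\tau^2=(1+\sqrt d)\frac{q^2}{\nu^2},\qquad h=\sqrt q.\tag{3}$$

*The secret-gain mechanism is then $(\epsilon,\delta_\epsilon(\nu)+o(1))$-LDP for every $\epsilon\ge0$, and*

$$\limsup\frac{\bar\sigma^2}{q^2T}\le\frac{(1+1/\sqrt d)^2}{\nu^2}.\tag{4}$$

*(ii) Let $L=1$, $s=e^h/\sigma$, and $a=-\ln(1-q)$. Let $\alpha\ge2$ be an integer with $\alpha q\le1/20$ and $s^2\le\min\{1/40,\,1/(2\alpha+2)\}$. For every $T$ and $\epsilon\ge 0$, the mechanism is $(\epsilon,\delta)$-LDP with*

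$$\delta=\frac{(1-1/\alpha)^{\alpha-1}}{\alpha}e^{(\alpha-1)(\alpha\rho-\epsilon)}+2\Phi\Big(\frac{a-h}\tau\Big),\qquad\rho=\frac{a^2}{2\tau^2}+\frac{Tq^2s^2}2(1+13s^2).\tag{5}$$

The $o(1)$ term in the privacy guarantee of (i) can be removed by lowering $\nu$ by $o(1)$, which does not affect (4).

**Theorem 2 (Converse).** *Consider arbitrary mechanisms.*

*(a) If they are $(\epsilon,\delta_\epsilon(\nu)+o(1))$-LDP for every $\epsilon\ge0$, then*

$$\liminf\frac{\bar\sigma^2}{q^2T}\ge\frac{(1+1/\sqrt d)^2}{e^{\nu^2}-1}.\tag{6}$$

*(b) If they are $(\epsilon,\delta)$-LDP for a single pair with $\epsilon\le8$ and $\delta=\delta_\epsilon(\nu)\le1/5$, then*

$$\liminf\frac{\bar\sigma^2}{q^2T}\ge\frac{1-r_d}{\nu^2}.\tag{7}$$

*(c) Suppose in addition that the law of $\sum_t(\tilde{\mathbf g}^{(t)}-\bar{\mathbf g}^{(t)})$ does not depend on the dataset. Then the numerators in (6) and (7) can be replaced by $4$ and $4-r_d$, respectively. For the Gaussian mechanism, the lower bound is $4/\nu^2$ for every $d$.*

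**Theorem 3 (Utility).** *Fix $K$ and the $p_k$, and let $q_k\to0$ with $q_k^2T\to\infty$. Require $(\epsilon_k,\delta_k)$-LDP for user $k$, where $\epsilon_k\le8$ and $\delta_k=\delta_{\epsilon_k}(\nu_k)\le1/5$. Define*

$$\mathcal U^*=\frac{2\lambda}{C^2d\sum_kp_k^2q_k^2/\nu_k^2}.$$

*(i) Secret-gain mechanisms with $L=1$ and the update (1) achieve $\mathcal U^*/\mathcal U(T)\le(1+r_d+o(1))\,\mu/\lambda$.*

*(ii) For any mechanisms and any server rule, some instance with linear losses, and hence $\mu=\lambda$, has $\mathcal U^*/\mathcal U(T)\ge1-r_d-o(1)$.*

*(iii) With Gaussian mechanisms and the update (1), every instance with linear losses has $\mathcal U^*/\mathcal U(T)\ge4-o(1)$.*

*Proof Sketch.* An added record changes the mean clipped gradient from $\mathbf g$ to $(1-q)\mathbf g+q\mathbf g^+$, where $\|\mathbf g^+\|\le C$. The usual analysis hides both changes with fresh noise and pays for a shift of $2qC$. However, the factor $1-q$ is the same in all rounds and coordinates, so the single number $\gamma$ can hide it. The Gaussian noise then has to hide a shift of only $qC$.

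For the converse, we randomize how many records of each kind a dataset contains. The rescaled error of any mechanism then converges to a noise that hides every shift $\mathbf u-\mathbf u_0$, where $\mathbf u_0$ is a fixed unit vector and $\mathbf u$ is any unit vector. Bounding the variance of such a noise gives Theorem 2. These variances add over the users, which gives the converse in Theorem 3. ∎

The bounds (4) and (6) differ by the factor $(e^{\nu^2}-1)/\nu^2$, so the constant $(1+1/\sqrt d)^2$ is optimal in every dimension as $\nu\to0$. By (7), it is also optimal at fixed $(\epsilon,\delta)$ as $d\to\infty$. Theorem 2(c) covers additive noise of any shape and any correlation over time, including the noises of [8, 9]. The improvement therefore requires an error that depends on the data.

The analysis in [1] needs $\sigma\ge1$, and its authors suggest that the bounds could improve without this condition. For the effective variance, blocks remove it. The choice $L=\lfloor1/q\rfloor$ is always admissible, and $L=1$ suffices when $q^2T\to\infty$.

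The transmission rate in [1] is the differential entropy of a message. For (2), the maximum-entropy bound gives at most $\frac d2\log_2\big(2\pi eC^2(\sigma^2+e^{2h}/d)\big)$ bits. When $q^2T$ and $d$ are large, this is one bit per coordinate below the entropy of the noise alone in the Gaussian mechanism.

### 3.2. Noise Mechanism Comparisons

We take $q=10^{-3}$, $T=7\times10^5$, $d=10^4$, $\epsilon=0.3$, and $\delta=10^{-4}$ from the evaluation in [1]. These values give $\nu\approx0.1077$.

**Table 1.** Effective noise variances. Rows marked "limit" evaluate an asymptotic formula and are not guarantees at these parameters.

| Method | Expression | $\bar\sigma^2$ |
|---|---|---|
| Gaussian, accounting of [1] | [1, Theorem 1] with natural logarithms and no remainder | 264 |
| Gaussian, exact accounting (limit) | $4q^2T/\nu^2$ | 241 |
| Secret gain, guaranteed | (5) | 130.1 |
| Secret gain (limit) | (4) | 61.5 |
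| Converse for the same privacy curve (limit) | (6) | 61.2 |

The guaranteed value uses $\sigma^2=130$, $\tau=0.03$, $h=0.14$, and $\alpha=35$. Then $s^2<0.0102$ and $\rho<0.00459$, and the two terms of $\delta$ in (5) are below $9.4\times10^{-5}$ and $4\times10^{-6}$. By (8) below, the gain adds less than $0.1$ to $\bar\sigma^2$. A secret rescaling by about three percent thus halves the variance prescribed in [1].

## 4. Conclusion

One secret gain per user reduces the noise for clipped minibatch gradients by a factor that tends to 4 with the dimension, and no mechanism can do better. Our converses are asymptotic, and the utility bounds match only for $\mu=\lambda$. They concern the minibatch clipping of [1] and do not apply to per-record clipping, which is a different query. The exact optimum at fixed $d$ and fixed $(\epsilon,\delta)$ remains open.

## Appendix A. Proof of Theorem 1

By scaling, we take $C=1$ in Appendices A and B. Let $M=\lceil T/L\rceil$ be the number of blocks.

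The gain is an $e^h$-Lipschitz function of $\zeta$, so $\operatorname{Var}\gamma\le e^{2h}\tau^2$. For fixed weights, the clipped gradients, the gain, and the Gaussian noise are independent. Hence

$$\bar\sigma^2\le\frac{ML}T\sigma^2+\frac Tde^{2h}\tau^2.\tag{8}$$

Since $L\le1/q=o(T)$, substituting (3) gives (4).

**Reduction to one block.** Fix $\mathcal D$ and $\mathcal D^+=\mathcal D\cup\{x\}$, and condition on the server's randomness. Let $a=-\ln(1-q)$. We enlarge the server's view in two ways.

- Before training, we reveal $z$, defined as $\zeta$ under $\mathcal D^+$ and as $\zeta+a$ under $\mathcal D$.
- We reveal the part of each batch that lies in $\mathcal D$, which has the same law in both cases.

Under either dataset, the true view is a marginal of the enlarged one.

We stop the experiment at once if $z\notin[a-h,h]$. Under either dataset, this has probability at most $\beta=2\Phi((a-h)/\tau)$. Thus, if the stopped views are $(\epsilon,\delta')$-close, the true views are $(\epsilon,\delta'+\beta)$-close.

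If the experiment continues, the gain is $\theta=ce^z\le e^h$ under $\mathcal D^+$ and $(1-q)\theta$ under $\mathcal D$. Let $\mathbf g_t$ and $\mathbf g_t^+$ be the clipped gradients of round $t$ without and with $x$, and let $b_t\sim\mathrm{Bernoulli}(q)$ indicate that $x$ is sampled. Round $t$ contributes $(1-q)\theta\mathbf g_t$ to the message under $\mathcal D$. Under $\mathcal D^+$, it contributes

$$\theta\big(\mathbf g_t+b_t(\mathbf g_t^+-\mathbf g_t)\big)=(1-q)\theta\mathbf g_t+q\theta\mathbf g_t^++(b_t-q)\theta(\mathbf g_t^+-\mathbf g_t).$$

The enlarged view just before a block's final message determines all $\mathbf g_t,\mathbf g_t^+$ of that block and is independent of its $b_t$. Subtract the common term and divide by $\sigma\sqrt L$. With $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_d)$, the message becomes

$$\mathbf Z\ \text{ under }\mathcal D,\qquad\mathbf v+\mathbf X+\mathbf Z\ \text{ under }\mathcal D^+,\qquad\mathbf X=\sum_{t\in\text{block}}(b_t-q)\boldsymbol\Delta_t.\tag{9}$$

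Here $\mathbf v$ and $\boldsymbol\Delta_t$ are determined by the view, and they satisfy $\|\mathbf v\|\le qLs$ and $\|\boldsymbol\Delta_t\|\le2s$ with $s=e^h/(\sigma\sqrt L)$.

**Part (i).** The assumptions give $s\to0$, $\beta\to0$, and

$$\frac{a^2}{\tau^2}+M(qLs)^2\to\frac{\nu^2}{1+\sqrt d}+\frac{\nu^2\sqrt d}{1+\sqrt d}=\nu^2.\tag{10}$$

If $\mathbf X$ were absent from (9), the claim would follow from (G1) and (10). We show that deleting it from all blocks changes the view by $o(1)$ in total variation.

Put $\omega=4qLs^2$, so that $\mathbb E\|\mathbf X\|^2\le\omega$. Let $B=\sum_{t\in\text{block}}b_t$, $j=\lfloor1/(2s)\rfloor$, and $\hat{\mathbf X}=\mathbf X\,\mathbb 1\{B<j\}$. Since $qL\le1$, we have $\|\mathbf X\|\le2s(B+1)$, and so $\|\hat{\mathbf X}\|\le1$. For small $s$,

$$\Pr[B\ge j]\le(qL)^j/j!\le(qL)^2/j!\le\omega^2.$$

As $\mathbb E\mathbf X=\mathbf 0$, the Cauchy–Schwarz inequality gives $\|\mathbb E\hat{\mathbf X}\|^2\le\omega^3$. Let $\hat{\mathbf X}'$ be an independent copy of $\hat{\mathbf X}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

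$$\chi^2(\hat{\mathbf X}+\mathbf Z\,\|\,\mathbf Z)=\mathbb Ee^{\langle\hat{\mathbf X},\hat{\mathbf X}'\rangle}-1\le\omega^3+\omega^2\le2\omega^2.$$

These bounds hold for every history. Replacing $\mathbf X$ by $\hat{\mathbf X}$ in all blocks therefore costs at most $M\omega^2$ in total variation. Deleting $\hat{\mathbf X}$ costs at most $\sqrt{M\omega^2}$, by the chain rule for relative entropy and Pinsker's inequality. Finally, $M\omega^2=16s^2M(qLs)^2\to0$ by (10).

**Part (ii).** Now $L=1$. Let $P$ and $Q$ be the two laws in (9), and write $\mathbf X=\xi\boldsymbol\Delta$ with $\xi=b_t-q$. Put $A=\binom\alpha2q^2$. We claim that

$$\max\big\{\mathbb E_P(Q/P)^\alpha,\ \mathbb E_Q(P/Q)^\alpha\big\}\le e^{As^2}(1+13As^4).\tag{11}$$

For the first moment, we expand the integer power as in [16]. With independent copies $\xi_1,\dots,\xi_\alpha$ of $\xi$, Gaussian integration gives

$$\mathbb E_P(Q/P)^\alpha=\mathbb E\exp\Big(\tbinom\alpha2\|\mathbf v\|^2+(\alpha-1)\langle\mathbf v,\boldsymbol\Delta\rangle\sum_i\xi_i+\|\boldsymbol\Delta\|^2\sum_{i<j}\xi_i\xi_j\Big).$$

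All moments of $\xi$ are nonnegative because $q\le1/2$. The power series thus shows that the expectation can only grow if we replace $\|\mathbf v\|^2$, $\langle\mathbf v,\boldsymbol\Delta\rangle$, and $\|\boldsymbol\Delta\|^2$ by $q^2s^2$, $2qs^2$, and $4s^2$. The exponent becomes $As^2+S$, where

$$S=2s^2B\big(B-1-(\alpha-1)q\big),\qquad B\sim\mathrm{Bin}(\alpha,q),\qquad\mathbb ES=0.$$

We bound $\mathbb E[e^S-1-S]$ according to the value of $B$. The value $B=0$ contributes nothing. For $B=1$ we have $S<0$, and the contribution is at most

$$\alpha q\cdot2s^4(\alpha-1)^2q^2\le0.2As^4.$$

For $B\ge2$ we have $0\le S\le4s^2\binom B2$. With $B'\sim\mathrm{Bin}(\alpha-2,q)$, the contribution is at most

$$8s^4\,\mathbb E\Big[\tbinom B2^2e^{4s^2\binom B2}\Big]=8As^4\,\mathbb E\Big[\tbinom{B'+2}2e^{4s^2\binom{B'+2}2}\Big].$$

Since $\binom{B'+2}2\le\min\{3^{B'},\,1+(\alpha+1)B'/2\}$, the last expectation is at most

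$$e^{0.1}\,\mathbb E(3e)^{B'}\le e^{0.1+(3e-1)/20}<1.6.$$

The contributions sum to at most $13As^4$, as required.

For the second moment in (11), a Gaussian change of measure gives

$$\mathbb E_Q(P/Q)^\alpha=e^{\binom\alpha2\|\mathbf v\|^2}\,\mathbb E\Lambda^{1-\alpha},\qquad\Lambda=\mathbb E_\xi\exp\big(\xi\langle\boldsymbol\Delta,\mathbf Z\rangle+\xi y-\xi^2\kappa/2\big).$$

Here $\kappa=\|\boldsymbol\Delta\|^2\le4s^2\le0.1$ and $y=-\alpha\langle\mathbf v,\boldsymbol\Delta\rangle$, so $|y|\le s^2/10$. Jensen's inequality gives $\Lambda\ge e^{-q\kappa/2}$ and $\mathbb E\Lambda=\mathbb Ee^{y\xi}\ge1$. Using $\mathbb E\xi=0$, $|\xi|\le1$, and $\mathbb E\xi^2\le q$, we also find

$$\begin{aligned}\mathbb E(\Lambda-1)^2&=(\mathbb Ee^{y\xi}-1)^2+\sum_{i\ge1}\frac{\kappa^i}{i!}\big(\mathbb E\xi^ie^{y\xi}\big)^2\\&\le q^2e^{2|y|}\big(y^4/4+\kappa y^2+e^\kappa-1-\kappa\big)\le9q^2s^4.\end{aligned}$$

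By Taylor's theorem and $(\alpha+1)q\kappa/2\le q$,

$$\Lambda^{1-\alpha}\le1-(\alpha-1)(\Lambda-1)+\tbinom\alpha2e^q(\Lambda-1)^2.$$

Thus $\mathbb E\Lambda^{1-\alpha}\le1+10As^4$, which proves (11).

Multiply (11) over the $T$ rounds and include the factor $\exp\big(\binom\alpha2a^2/\tau^2\big)$ for $z$. In either direction, the likelihood ratio of the stopped views has $\alpha$-th moment at most $e^{\alpha(\alpha-1)\rho}$. As in [17], we now apply to this ratio the inequality

$$(y-e^\epsilon)_+\le\alpha^{-1}(1-1/\alpha)^{\alpha-1}e^{-(\alpha-1)\epsilon}\,y^\alpha,\qquad y\ge0.$$

Adding $\beta$ gives (5). ∎

## Appendix B. Proof of Theorem 2

**The datasets.** Take $\ell(\mathbf w,\mathbf x)=\langle\mathbf x,\mathbf w\rangle$. Let $\mathbf u_0=(1,\dots,1)/\sqrt d$, let $\mathbf u_1,\mathbf u_2,\dots$ be dense in the unit sphere, and put $\mathbf v_j=\mathbf u_j-\mathbf u_0$. Set

$$N=\lfloor\min\{1/q,qT\}^{1/5}\rfloor\to\infty,\qquad n_0=\lceil q^{-2}\rceil.$$

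For $\mathbf n\in\{0,\dots,N\}^N$, the dataset $\mathcal D(\mathbf n)$ contains $n_0$ *ordinary* records equal to $\mathbf u_0$. For each $1\le j\le N$, it also contains $n_j$ *special* records equal to $(n_0/q)\mathbf u_j$.

A nonempty batch without special records has clipped gradient $\mathbf u_0$. For $q\le1/3$, a batch with exactly one special record, of type $j$, has a clipped gradient within $2q$ of $\mathbf u_j$. The batch is empty with probability at most $e^{-1/q}\le q^2$, and it contains two or more special records with probability at most $q^2N^4$. Hence the mean clipped gradient is

$$\mathbf m(\mathbf n)=\mathbf u_0+q\sum_jn_j\mathbf v_j+O(q^2N^4),\tag{12}$$

and the remainder is $o(q)$ uniformly in $\mathbf n$. The clipped gradients are independent over the rounds, and each differs from $\mathbf u_0$ with probability at most $2qN^2$. Therefore

$$\mathbb E\Big\|\frac1T\sum_t\bar{\mathbf g}^{(t)}-\mathbf m(\mathbf n)\Big\|^2\le\frac{8qN^2}T=o(q^2).\tag{13}$$

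**Lemma 1.** *Let $\mathbf n$ be uniform on $\{0,\dots,N-1\}^N$, and let $\hat{\mathbf m}$ be any function of the server's view. Under the assumption of Theorem 2(a) or 2(b), the quantity $\liminf\mathbb E\|\hat{\mathbf m}-\mathbf m(\mathbf n)\|^2/(dq^2)$ is at least the right side of (6) or (7), respectively.*

*Proof.* Suppose that the lower limit is finite, and pass to a subsequence that attains it. Define

$$\mathbf W_q=(\hat{\mathbf m}-\mathbf u_0)/q-\sum_jn_j\mathbf v_j.$$

By (12), $\mathbf W_q=(\hat{\mathbf m}-\mathbf m(\mathbf n))/q+o(1)$. Along a further subsequence, $\mathbf W_q$ converges weakly to some $\mathbf W$. By Fatou's lemma, it suffices to bound $\mathbb E\|\mathbf W\|^2/d$ from below.

Fix $j$, and define $\mathbf W_q'$ like $\mathbf W_q$, but with $n_j$ increased by one both in the dataset and in the subtracted sum. The two laws of $\mathbf n$ are at total variation distance $1/N$, so $\mathbf W_q'$ also converges weakly to $\mathbf W$. Apply the privacy guarantee for each value of $\mathbf n$ and average. For each pair $(\epsilon,\delta)$ in the assumption, this shows that $\mathbf W_q'+\mathbf v_j$ and $\mathbf W_q$ are $(\epsilon,\delta+o(1))$-close.

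Closeness on a Euclidean space can be tested with continuous functions taking values in $[0,1]$, so it passes to weak limits. Since the $\mathbf u_j$ are dense, we conclude that

$$\mathbf W+\mathbf u-\mathbf u_0\ \text{ and }\ \mathbf W\ \text{ are }(\epsilon,\delta)\text{-close for every unit vector }\mathbf u.\tag{14}$$

*Case (a).* By (G2), the $\chi^2$-divergence of the pair in (14) is at most $e^{\nu^2}-1$. If $-\mathbf u$ is the $i$-th coordinate vector, the $i$-th coordinate is shifted by $-(1+1/\sqrt d)$. The Cauchy–Schwarz inequality, in the form of the Hammersley–Chapman–Robbins bound, gives

$$(1+1/\sqrt d)^2\le(e^{\nu^2}-1)\operatorname{Var}W_i.$$

Averaging over $i$ proves this case.

*Case (b).* Let $c_n$ be the infimum of $\mathbb E\|\mathbf V\|^2/n$ over random vectors $\mathbf V\in\mathbb R^n$ that are $(\epsilon,\delta)$-close to all their unit translates. Projecting (14) onto $\mathbf u_0^\perp$ gives $\mathbb E\|\mathbf W\|^2\ge(d-1)c_{d-1}$. It remains to show that

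$$\liminf_{n\to\infty}c_n\ge\nu^{-2}.\tag{15}$$

This is the asymptotic optimality of Gaussian noise among additive noises, for which see [10]. We include a proof for our parameter range.

Take admissible vectors $\mathbf V_n$ along which $\mathbb E\|\mathbf V_n\|^2/n$ tends to the lower limit, assumed finite, and $\|\mathbf V_n\|/\sqrt n$ converges weakly to some $R$. Draw an independent uniform unit vector $\mathbf u$. Apply the map $\mathbf y\mapsto(\|\mathbf y\|/\sqrt n,\langle\mathbf y,\mathbf u\rangle)$ to $\mathbf V_n$ and to $\mathbf V_n+\mathbf u$. The limits are $(R,RZ)$ and $(R,RZ+1)$, where $Z$ is standard normal and independent of $R$, and they are $(\epsilon,\delta)$-close. Using the best test for each value of $R$ gives

$$\mathbb E\psi(R^2)\le\delta,\qquad\text{where }\psi(y)=\delta_\epsilon(y^{-1/2})\text{ and }\psi(0)=1.$$

Differentiation shows that

$$-\psi'(y)=\tfrac12y^{-3/2}\varphi\Big(\epsilon\sqrt y-\frac1{2\sqrt y}\Big),\qquad\frac{\psi''(y)}{\psi'(y)}=\frac{1-12y-4\epsilon^2y^2}{8y^2}.$$

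So $\psi$ is decreasing, first concave and then convex.

Since $\delta_\epsilon(4)\ge\delta_8(4)>0.4$, we have $\nu<4$. The tangent to $\psi$ at $y_0=\nu^{-2}$ therefore takes at $y=0$ a value of at most $\delta+\nu\varphi(0)/2<1=\psi(0)$. It follows that $y_0$ lies in the convex part. The tangent is below $\psi$ on that part and at both ends of the concave part, and hence everywhere. Consequently,

$$\delta\ge\mathbb E\psi(R^2)\ge\delta+\psi'(y_0)(\mathbb ER^2-y_0).$$

Thus $\mathbb ER^2\ge\nu^{-2}$, and Fatou's lemma gives (15). ∎

**Parts (a) and (b).** Let the server announce $\mathbf w^{(t)}=\mathbf 0$ in every round, and take $\hat{\mathbf m}=T^{-1}\sum_t\tilde{\mathbf g}^{(t)}$. By (13), its root mean square error is at most $\sqrt{d\bar\sigma^2/T}+o(q)$. Lemma 1 gives (6) and (7).

**Part (c).** For this estimate, (12) and (13) show that $\mathbf W_q$ differs from $(qT)^{-1}\sum_t(\tilde{\mathbf g}^{(t)}-\bar{\mathbf g}^{(t)})$ by $o(1)$ in mean square. The law of the latter does not depend on the dataset. The derivation of (14) is valid for any unit vector $\mathbf u_0$, so the same limit $\mathbf W$ satisfies (14) for all of them.

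Taking $\mathbf u_0=-\mathbf u$ shows that $\mathbf W$ is close to each of its translates of length 2. In case (a), this gives $4\le(e^{\nu^2}-1)\operatorname{Var}W_i$. In case (b), it gives $\mathbb E\|\mathbf W\|^2\ge4dc_d$. For the Gaussian mechanism, $\mathbf W\sim\mathcal N(\mathbf 0,y\mathbf I_d)$ with $y=\liminf\sigma^2/(q^2T)$, and closeness requires $2/\sqrt y\le\nu$. ∎

## Appendix C. Proof of Theorem 3

**Part (i).** Condition on the gains, which are at most $\Gamma=\max_ke^{h_k}$. Let $f_\gamma=\sum_kp_k\gamma_kf_k$, and let $\mathbf w_\gamma$ minimize $\frac\lambda2\|\mathbf w\|^2+f_\gamma(\mathbf w)$. Put $\mathbf y_t=\lambda t(\mathbf w^{(t+1)}-\mathbf w_\gamma)$, so that $\mathbf y_0=\mathbf 0$. Since $\lambda\mathbf w_\gamma=-\nabla f_\gamma(\mathbf w_\gamma)$, the update (1) reads

$$\mathbf y_t=\mathbf y_{t-1}-\Big(\sum_kp_k\tilde{\mathbf g}_k^{(t)}-\nabla f_\gamma(\mathbf w_\gamma)\Big).$$

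Given the past, the bracket has mean $\nabla f_\gamma(\mathbf w^{(t)})-\nabla f_\gamma(\mathbf w_\gamma)$. By convexity, this mean has a nonnegative inner product with $\mathbf y_{t-1}$. The second moment of the bracket is at most $C^2(4\Gamma^2+d\sum_kp_k^2\sigma_k^2)$. Summing over $t$ gives

$$\mathbb E\|\mathbf w^{(T+1)}-\mathbf w_\gamma\|^2\le\frac{C^2}{\lambda^2T}\Big(4\Gamma^2+d\sum_kp_k^2\sigma_k^2\Big).\tag{16}$$

Strong convexity gives $\lambda\|\mathbf w_\gamma-\mathbf w^*\|\le\|\sum_kp_k(\gamma_k-1)\nabla f_k(\mathbf w^*)\|$. The gains are independent with mean 1, and $\|\nabla f_k\|\le C$. Hence

$$\mathbb E\|\mathbf w_\gamma-\mathbf w^*\|^2\le\frac{C^2\Gamma^2}{\lambda^2}\sum_kp_k^2\tau_k^2.\tag{17}$$

By smoothness, $1/\mathcal U(T)\le\frac\mu2\mathbb E\|\mathbf w^{(T+1)}-\mathbf w^*\|^2$. Combine (16) and (17) by the triangle inequality and substitute (3). The term $4\Gamma^2$ is negligible because $q_k^2T\to\infty$. We obtain

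$$\frac{\mathcal U^*}{\mathcal U(T)}\le(1+o(1))\,\frac\mu\lambda\,(1+d^{-1/2})(1+d^{-1/4})^2.$$

**Part (ii).** Give the users independent random datasets from Lemma 1, scaled by $C$, and let $\mathbf m_k$ be their mean clipped gradients. Then $\mathbf w^*=-\sum_kp_k\mathbf m_k/\lambda$, and the excess loss at $\mathbf w$ is $\frac\lambda2\|\mathbf w-\mathbf w^*\|^2$.

Let $\Pi$ be the server's complete view, including its own randomness. Each message is a function of the earlier view and of one user's data and private randomness. By induction over the messages, the users' data and private randomness remain independent across users given $\Pi$. Every output of the server therefore has an average excess loss of at least

$$\frac\lambda2\,\mathbb E\big\|\mathbf w^*-\mathbb E[\mathbf w^*\mid\Pi]\big\|^2=\frac1{2\lambda}\sum_kp_k^2\,\mathbb E\big\|\mathbf m_k-\mathbb E[\mathbf m_k\mid\Pi]\big\|^2.$$

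Apply Lemma 1 to user $k$, treating the other users as part of the server. The $k$-th expectation is at least $(1-r_d-o(1))\,C^2dq_k^2/\nu_k^2$. Some choice of datasets has at least the average excess loss, which proves (ii).

**Part (iii).** Under (1), $\mathbf w^{(T+1)}=-(\lambda T)^{-1}\sum_{t,k}p_k\tilde{\mathbf g}_k^{(t)}$. For linear losses, the Gaussian noise is independent of all clipped gradients, so

$$\frac1{\mathcal U(T)}\ge\frac{C^2d}{2\lambda T}\sum_kp_k^2\sigma_k^2.$$

Theorem 2(c) gives $\sigma_k^2\ge(4-o(1))\,q_k^2T/\nu_k^2$, which completes the proof. ∎
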